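\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dtpw}{\mathsf{dtpw}}
\newcommand{\utpw}{\mathsf{utpw}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\DTIME}{\mathrm{DTIME}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{No polylogarithmic approximation for tree-partition width,\\ directed or undirected, unless NP is in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal witnessing subsystems of a probabilistic system can be computed along a directed tree partition of its graph, by an algorithm that enumerates subsets of each block.
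Jantsch, Piribauer and Baier introduced this approach, proved that deciding a bound on the \emph{directed tree-partition width} ($\dtpw$) is NP-complete, and asked how good partitions can be found.
This paper shows that even coarse approximations are hard to obtain.
There is a constant $c>0$ such that the $\dtpw$ of an $n$-vertex graph cannot be approximated in polynomial time within a factor $2^{c\sqrt{\log n}}$, unless $\NP\subseteq\DTIME(N^{O(\log N)})$.
This holds for acyclic graphs with one source and in-degree at most three.
The same reduction gives the same bound for the classical tree-partition width of undirected graphs, for which only constant factors had been excluded.
Under this assumption neither parameter has a polylogarithmic approximation, in contrast to tree width.
Technically, a vertex is made to pull a vertex cover of a given graph into its own block, and nesting this gadget multiplies the gap.
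A second reduction shows that approximating $\dtpw$ within $(\log n)^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.
In both reductions the graphs have large width, large out-degree and many sinks.
\end{abstract}

\section{Introduction}

When a model checker reports that a Markov chain reaches its goal states with probability at least $\lambda$, one would like to know which part of the system is responsible.
A \emph{witnessing subsystem} is a set of states that achieves the threshold on its own.
Finding a smallest one is NP-hard for acyclic chains and takes polynomial time on trees~\cite{FJB}.

Jantsch, Piribauer and Baier~\cite{JPB} studied the ground between these two cases by means of \emph{directed tree partitions}.
Such a partition arranges the states in blocks that form a rooted tree, and every transition stays in its block or moves to a child block.
Their algorithm for minimal witnesses receives a partition as part of its input and enumerates subsets of each block, so it needs a partition with small blocks.
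They proved that it is NP-complete to decide whether the least possible block size, the \emph{directed tree-partition width} $\dtpw$, is at most a given number.
They left the computation of good partitions as an open direction, and observed that approximation techniques are available for standard tree decompositions.

It is natural to hope for similar techniques here.
Tree width can be approximated within $O(\sqrt{\log n})$~\cite{FHL}.
Polylogarithmic factors are also achievable for directed path width~\cite{KKK} and, with randomisation, for bandwidth~\cite{Feige}.
For bandwidth, Dubey, Feige and Unger~\cite{DFU} excluded a factor of order $\sqrt{\log n/\log\log n}$, unless NP has quasi-polynomial algorithms.

The closest earlier work concerns the undirected \emph{tree-partition width} of Seese~\cite{Seese} and Halin~\cite{Halin}, which we write as $\utpw$.
Bodlaender, Groenland and Jacob~\cite{BGJ} showed that computing it is XALP-complete, and gave a polynomial-time algorithm that finds a partition of width $O(k^5\log k)$ when the optimum is $k$.
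On graphs of bounded degree, $\utpw$ is within a constant factor of tree width~\cite{Seese,DO,Wood}.
Bonnet~\cite{Bonnet} recently proved that tree width is NP-hard to approximate within any constant on cubic graphs, and so the same holds for $\utpw$.
We know of no lower bound beyond constant factors for $\utpw$, and of no stated inapproximability result for $\dtpw$.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item The main result is that, for some $c>0$, neither $\dtpw$ nor $\utpw$ can be approximated in polynomial time within $2^{c\sqrt{\log n}}$, unless $\NP\subseteq\DTIME(N^{O(\log N)})$ (Section~\ref{sec:main}).
Every polylogarithmic factor is excluded already if $\NP\not\subseteq\DTIME(N^{O(\log\log N)})$.
One reduction covers both parameters.
It produces acyclic graphs with one source and in-degree at most three, which either have a narrow directed tree partition or have no narrow tree partition even when directions are ignored.
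\item Assuming only $\mathrm{P}\neq\NP$, we show that $\dtpw$ cannot be approximated in polynomial time within $(\log n)^{1-\varepsilon}$ for any fixed $\varepsilon>0$, again on acyclic graphs with one source (Section~\ref{sec:np}).
\end{itemize}
The graphs we construct have large width, large out-degree and many sinks.
The results do not cover bounded width, bounded degree, or systems in which all states reach one common goal state.

\section{Preliminaries}

Logarithms are to base two, and $[t]=\{1,\ldots,t\}$.
The letter $n$ denotes the number of vertices of the graph to be partitioned.
An $\alpha(n)$-approximation for a parameter returns a number between the parameter and $\alpha(n)$ times the parameter.
An algorithm that constructs a partition of at most that width is a special case.

\medskip
\noindent\textbf{Tree partitions.}
A \emph{tree partition} of a graph assigns its vertices to the nodes of a tree, called \emph{blocks}, so that the ends of every edge lie in the same block or in adjacent blocks.
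Its \emph{width} is the size of a largest block.
For a directed graph $G$, we let $\utpw(G)$ be the least width of a tree partition of the underlying undirected graph.

A partition of the vertices of $G$ is a \emph{directed tree partition}~\cite{JPB} if its quotient, without loops, is a rooted tree directed away from the root.
Thus every edge stays in a block or leads from a block to one of its children.
The least width of such a partition is $\dtpw(G)$, and $\utpw(G)\le\dtpw(G)$.

A tree has no cycles of length three or four, so every tree partition has the following properties.
\begin{itemize}
\item[(T1)] If $B$ and $B'$ are adjacent blocks, a vertex with neighbours in both lies in $B\cup B'$.
\item[(T2)] If $B'$ and $B''$ are distinct blocks adjacent to $B$, a vertex with neighbours in both $B'$ and $B''$ lies in $B$.
\end{itemize}

\noindent\textbf{Gap problems.}
Let $\vc(F)$ be the size of a smallest vertex cover of an undirected graph $F$.
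H{\aa}stad~\cite{Hastad} gives a gap reduction to vertex cover for every factor below $7/6$.
We use the following case, which is the only external result needed in Section~\ref{sec:main}.

\begin{fact}\label{fact:vc}
A 3-CNF formula $\varphi$ can be mapped in polynomial time to a graph $F$ with $m$ vertices and an integer $1\le s\le m$, such that $\vc(F)\le s$ if $\varphi$ is satisfiable and $\vc(F)\ge 9s/8$ otherwise.
\end{fact}

A \emph{label cover instance} consists of a bipartite multigraph $(X,Y,E)$, an alphabet $[R]$ and a relation $\Pi_e\subseteq[R]\times[R]$ for each edge $e$.
A labelling $\sigma:X\cup Y\to[R]$ satisfies $e=(x,y)$ if $(\sigma(x),\sigma(y))\in\Pi_e$.
The \emph{value} is the largest fraction of edges satisfied by one labelling.
The next fact combines theorems of Moshkovitz and Raz~\cite{MR} and of Dinur and Steurer~\cite{DS}.
Appendix~\ref{app:np} gives the choice of parameters.

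\begin{fact}\label{fact:lc}
Fix $\eta\in(0,1)$.
A 3-CNF formula of sufficiently large length $N$ can be mapped in polynomial time to a label cover instance with $R\le 2^{(\log N)^{\eta}}$, whose value is $1$ if the formula is satisfiable and at most $(\log N)^{-2}$ otherwise.
\end{fact}

\section{Hardness of approximating tree-partition width}
\label{sec:main}

In this section the gap $9/8$ of Fact~\ref{fact:vc} is amplified to an arbitrary factor $K$.
We build a gadget in which a vertex $v$ forces many other vertices into its own block, in a number proportional to $\vc(F)$.
Each of these vertices carries the same gadget.
After $h$ levels, the block of the first vertex has size proportional to $\vc(F)^h$.

Amplifying a gap by substituting an instance into itself is a familiar method~\cite{KMR,ABMP}, and common neighbours are used in~\cite{BGJ} to force two vertices into one block.
What we need in addition is a gadget that forces a \emph{choice} of vertices into a block, and that still does so in partitions $K$ times wider than the optimum.

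\subsection{Structure of the reduction}

Let $F$ be a graph with vertex set $[m]$, and let $t\ge2$ and $h,w\ge1$ be integers.

\begin{definition}\label{def:graph}
The directed graph $G(F,t,h,w)$ has two kinds of vertices.
\begin{itemize}
\item The \emph{words} are the sequences of length at most $h$ over the alphabet $[m]\times[t]$.
A word $v$ of length less than $h$ is called \emph{inner}.
It has an edge to each of its \emph{extensions} $v(p,i)$, where $p\in[m]$ and $i\in[t]$.
We call $v(p,1),\ldots,v(p,t)$ the \emph{copies of $p$ below $v$}.
\item For every inner word $v$, every edge $\{p,q\}$ of $F$ with $p<q$, and all $i,j\in[t]$, there are $w$ \emph{checkers of $v$}.
Each of them is a sink with the three predecessors $v$, $v(p,i)$ and $v(q,j)$.
\end{itemize}
\end{definition}

The graph is acyclic, its only source is the empty word, and all in-degrees are at most three.

\subsection{From vertex covers to partitions}

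Given a vertex cover, we keep the copies of its vertices in the block of $v$.
Every other extension of $v$ starts a child block and takes along the checkers of $v$ that it points to.
No checker is claimed twice, because the vertices outside the cover are independent.
This gives the following bound (see Appendix~\ref{app:main} for the proofs of this section).

\begin{lemma}\label{lem:yes}
If $s\ge1$ and $\vc(F)\le s$, then $\dtpw(G(F,t,h,w))\le 2(st)^h+mtw$.
\end{lemma}

\subsection{From partitions to vertex covers}

In the partition above, the number of checkers in a block is linear in $t$.
Suppose instead that both ends of an edge of $F$ have a constant fraction of their copies outside the block of $v$.
Then the number of checkers that get trapped in at most two blocks is \emph{quadratic} in $t$.
For large $t$ this is too expensive, even for a very wide partition.
So the vertices of $F$ that have almost all their copies in the block of $v$ must form a vertex cover.
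The argument does not use the directions of the edges.

\begin{lemma}\label{lem:no}
For every integer $a$ with $1\le a<t$,
\[
\utpw(G(F,t,h,w))\;\ge\;\min\Big\{\tfrac14a^2w,\ \big((t-a)\vc(F)\big)^h\Big\}.
\]
\end{lemma}

\subsection{Choosing the parameters}

Let $(F,s)$ be as in Fact~\ref{fact:vc}, and let $K\ge2$ be an integer.
We set
\begin{equation}\label{eq:par}
h=7\lceil\log(4K)\rceil,\quad
a=1300Km,\quad
t=81a,\quad
\kappa=(st)^h,\quad
w=\Big\lceil\frac{\kappa}{mt}\Big\rceil,\quad
k=4\kappa,
\end{equation}
and $G=G(F,t,h,w)$.
Since $t\ge m$ and $h\ge2$, we have $mt\le\kappa$, and hence $mtw\le2\kappa$.
If $\vc(F)\le s$, then Lemma~\ref{lem:yes} gives $\dtpw(G)\le k$.

If $\vc(F)\ge9s/8$, then both terms in Lemma~\ref{lem:no} exceed $Kk$:
\[
\frac{a^2w}{4}\ge\frac{a\kappa}{324m}=\frac{1300}{324}K\kappa>4K\kappa,
\qquad
\big((t-a)\vc(F)\big)^h\ge\Big(\frac{80}{81}\cdot\frac98\Big)^h\kappa=\Big(\frac{10}{9}\Big)^h\kappa>4K\kappa.
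\]
The last step uses $(10/9)^7>2$.

There are at most $2(mt)^h$ words, and at most $(mt)^h$ of them are inner.
Each inner word has at most $(mt)^2w\le(mt)^{h+2}$ checkers.
So $G$ has at most $(mt)^{2h+3}=(Km)^{O(\log K)}$ vertices, and it can be written down in time polynomial in this bound.
Together with Fact~\ref{fact:vc}, this proves:

\begin{theorem}\label{thm:main}
Given a 3-CNF formula $\varphi$ of length $N$ and an integer $K\ge2$, one can construct in time $(KN)^{O(\log K)}$ an integer $k$ and an acyclic graph $G$ with one source and in-degree at most three, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\utpw(G)\le\dtpw(G)\le k$;
\item if $\varphi$ is unsatisfiable, then $\dtpw(G)\ge\utpw(G)>Kk$.
\end{enumerate}
\end{theorem}

Different choices of $K$ trade the approximation factor against the complexity assumption.

\begin{corollary}\label{cor:main}
There is a constant $c>0$ such that the following hold for each of $\dtpw$ and $\utpw$, even on acyclic graphs with one source and in-degree at most three.
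\begin{enumerate}
\item There is no polynomial-time $2^{c\sqrt{\log n}}$-approximation, unless $\NP\subseteq\DTIME(N^{O(\log N)})$.
\item For no constant $C$ is there a polynomial-time $(\log n)^C$-approximation, unless $\NP\subseteq\DTIME(N^{O(\log\log N)})$.
\item There is no $2^{c\sqrt{\log n}}$-approximation running in time $2^{2^{c\sqrt{\log n}}}$, unless the Exponential Time Hypothesis fails.
\end{enumerate}
\end{corollary}

The optimum $k$ never exceeds $n$.
So, under the assumption of item~1, the width $O(k^5\log k)$ of~\cite{BGJ} cannot be improved to $k\cdot2^{c\sqrt{\log k}}$ in polynomial time.

\begin{remark}[Markov chains]
Give every sink of $G$ a new successor of its own, and declare the new vertices to be goal states.
With the source as initial state and uniform transition probabilities, this is an acyclic Markov chain in which every state is reachable and can reach a goal state.
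The partition of Lemma~\ref{lem:yes} extends to it by making each goal state a singleton block.
The initial state is then in the root block and no block mixes goal and non-goal states, as the algorithm of~\cite{JPB} requires.
The proof of Lemma~\ref{lem:no} is unaffected by the new vertices.
Hence Corollary~\ref{cor:main} applies to the inputs of that algorithm.
\end{remark}

\section{NP-hardness of approximating directed tree-partition width}
\label{sec:np}

The reduction of Theorem~\ref{thm:main} takes polynomial time only for constant $K$.
We now give a different reduction, which achieves a growing factor in polynomial time.
It passes through the following intermediate problem.

\begin{definition}[Hub system]
A \emph{hub system} of arity $d\ge2$ consists of a finite set $Z$ of variables with two distinguished members $\bot$ and $\top$, an acyclic set of \emph{implications} $u\to u'$ between the other variables, and a list of \emph{constraints} $(u_0;u_1,\ldots,u_d)$, in which variables may repeat.
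Let $z:Z\to\{0,1\}$ satisfy $z(\bot)=0$, $z(\top)=1$, and $z(u)\le z(u')$ for every implication $u\to u'$.
\begin{itemize}
\item $z$ is a \emph{strong solution} if every constraint has at most one $j\in[d]$ with $z(u_j)\ne z(u_0)$.
\item $z$ is a \emph{weak solution} if every constraint has at least one $j\in[d]$ with $z(u_j)=z(u_0)$.
\end{itemize}
\end{definition}

The constraints resemble the per-vertex bounds in min-max cut problems~\cite{CGS}.
The gap between strong and weak solutions is in the spirit of $(2+\varepsilon)$-Sat~\cite{AGH}.

\subsection{Hardness of hub systems}

We introduce variables for certain sets of labels, which say whether the chosen label is in the set.
Deleting one of $d$ different labels from a set changes the answer in at most one case.
Conversely, in a weak solution some deletion always preserves the answer, so the full alphabet can be shrunk to fewer than $d$ labels.
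This is the argument by which a minimal sensitive block of a Boolean function is no larger than the sensitivity (see~\cite{Nisan}).
By scanning the labels in order, it can be carried out with only $R^{O(d)}$ sets.

\begin{lemma}\label{lem:hub}
Fix $\eta\in(0,1)$.
A 3-CNF formula of sufficiently large length $N$ can be mapped in polynomial time to a hub system of arity $d=\lfloor(\log N)^{1-\eta}\rfloor$, which has a strong solution if the formula is satisfiable and no weak solution otherwise.
\end{lemma}

\subsection{From hub systems to directed tree partitions}

The value of a variable is represented by its position: in the root block for $0$, and in a child of the root for $1$.
Implications become edges.
A constraint becomes a gadget that hangs below the block of $u_0$.
The top block of the gadget receives one heavy vertex for each $u_j$ that is separated from $u_0$.

\begin{lemma}\label{lem:hubgraph}
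A hub system of arity $d$ can be mapped in polynomial time to an integer $W$ and an acyclic graph $G$ with one source, such that $\dtpw(G)\le3W$ if the system has a strong solution, and $\dtpw(G)\ge(d+1)W$ if it has no weak solution.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:np}.
Apply them with $\eta=\varepsilon/2$.
The graph has $n\le N^{O(1)}$ vertices, so $(d+1)/3>(\log n)^{1-\varepsilon}$ for large $N$.
This proves:

\begin{theorem}\label{thm:np}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\dtpw$ within $(\log n)^{1-\varepsilon}$, even on acyclic graphs with one source.
\end{theorem}

\section{Conclusion}

This paper asked how well the directed tree partitions needed by the witness algorithm of~\cite{JPB} can be computed.
Unless NP has quasi-polynomial algorithms, no polynomial-time method comes within a factor $2^{c\sqrt{\log n}}$ of the optimal width, and the same is true for undirected tree partitions.
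Under $\mathrm{P}\ne\NP$ alone, the factor $(\log n)^{1-\varepsilon}$ is excluded for the directed parameter.

We have no matching upper bound.
The square root in the exponent arises because each of the $\Theta(\log K)$ levels of our construction multiplies the size by at least $K$.
It would be interesting to know whether an $n^{o(1)}$-approximation exists for either parameter.
Another direction is to study the restrictions that our reductions avoid and that many verification models satisfy, such as small width or bounded out-degree.

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Let $C$ be a vertex cover of $F$ with $|C|\le s$.
The empty word starts the root block.
An extension $v(p,i)$ joins the block of $v$ if $p\in C$.
Otherwise it starts a new block, which becomes a child of the block of $v$.

Consider a checker with predecessors $v$, $v(p,i)$ and $v(q,j)$.
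At least one of $p,q$ is in $C$.
If both are, then all three predecessors lie in one block, and the checker becomes a singleton child of that block.
If exactly one is, say $q$, then the checker joins the block started by $v(p,i)$.
Its other two predecessors lie in the parent of that block.

Every edge now stays in a block or leads to a child, and every block other than the root receives an edge from its parent.
So this is a directed tree partition.

It remains to bound the size of a block started by a word $u$.
Its words arise from $u$ by appending letters from $C\times[t]$, so there are at most $\sum_{\ell=0}^h(st)^\ell\le2(st)^h$ of them.
The root block contains no checker.
If $u=v(p,i)$, then the checkers in the block are checkers of $v$ with predecessor $u$.
There are $w$ of these for each copy of each neighbour of $p$, and hence at most $mtw$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
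Take a tree partition of the underlying undirected graph whose width is less than $a^2w/4$.
We show that some block has at least $((t-a)\vc(F))^h$ vertices.

Let $v$ be an inner word and $B$ its block.
Let $C_v$ be the set of all $p\in[m]$ such that fewer than $a$ copies of $p$ below $v$ lie outside $B$.
We claim that $C_v$ is a vertex cover of $F$.

Suppose that $\{p,q\}$ is an edge with $p,q\notin C_v$.
Choose a set $P$ of $a$ copies of $p$ and a set $Q$ of $a$ copies of $q$, all below $v$ and outside $B$.
These copies are adjacent to $v$, so they lie in blocks adjacent to $B$.
Each pair in $P\times Q$ has its own $w$ checkers of $v$.

\smallskip
\noindent\textbf{Case 1: some block $B'$ contains at least $a/2$ members of $P$.}
The pairs in $(P\cap B')\times Q$ have at least $a^2w/2$ checkers.
Each of them has the neighbour $v$ in $B$ and a neighbour in $B'$.
By (T1) they all lie in $B\cup B'$, so one of these two blocks has at least $a^2w/4$ vertices.

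\smallskip
\noindent\textbf{Case 2: every block contains fewer than $a/2$ members of $P$.}
Then more than $a^2/2$ pairs in $P\times Q$ have their two members in different blocks.
By (T2), the checkers of these pairs all lie in $B$, so $|B|>a^2w/2$.

\smallskip
Both cases contradict the bound on the width, which proves the claim.
Consequently every inner word has at least $(t-a)\vc(F)$ extensions in its own block.
By induction on $\ell\le h$, the block of the empty word contains at least $((t-a)\vc(F))^\ell$ words of length $\ell$.
The case $\ell=h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Run an approximation algorithm for either parameter on the graph of Theorem~\ref{thm:main}.
If its ratio on this graph is at most $K$, then its output is at most $Kk$ exactly when $\varphi$ is satisfiable.
We may assume that $N$ is large.

For items 1 and 3, take $K=N$.
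There is a constant $D$ such that both $n$ and the construction time are at most $2^{D(\log N)^2}$.
With $c=1/(2\sqrt D)$ we get $2^{c\sqrt{\log n}}\le\sqrt N\le K$.
A polynomial-time approximation therefore decides satisfiability in time $N^{O(\log N)}$.
An approximation as in item~3 decides it in time $2^{O(\sqrt N)}$.
By the sparsification lemma~\cite{IPZ}, this contradicts the Exponential Time Hypothesis.

For item 2, assume $C\ge1$ and take $K=\lceil(\log N)^{2C}\rceil$.
Then $n$ and the construction time are at most $N^{O(\log\log N)}$.
In particular $\log n\le(\log N)^2$, so $(\log n)^C\le K$.
\end{proof}

\section{Proofs for Section~\ref{sec:np}}
\label{app:np}

\begin{proof}[Derivation of Fact~\ref{fact:lc}]
By~\cite{MR} there is a constant $\beta\ge1$ with the following property.
For every sufficiently small $\delta\ge1/\log N$, a formula of length $N$ reduces to a label cover instance with projection constraints, $N^{O(1)}$ edges and alphabet size $R_0\le2^{\delta^{-\beta}}$.
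Its value is $1$ in the satisfiable case and at most $\delta$ otherwise, and the reduction takes time polynomial in $N$ and $R_0$.

The $r$-fold parallel repetition of this instance has alphabet size $R_0^r$ and preserves value $1$.
By~\cite[Corollary~1.3]{DS}, it turns value at most $\delta$ into value at most $(4\delta)^{r/4}$.
Take $\delta=(\log N)^{-\eta/(2\beta)}$ and the constant $r=\lceil20\beta/\eta\rceil$.
For large $N$ we obtain $R_0^r\le2^{r(\log N)^{\eta/2}}\le2^{(\log N)^\eta}$ and $(4\delta)^{r/4}\le(\log N)^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
Start from the instance of Fact~\ref{fact:lc}, with isolated vertices removed.
For $0\le i\le R$ and $A\subseteq[i]$ with $|A|\le d$, put $T(i,A)=A\cup\{i+1,\ldots,R\}$.
Let $\mathcal F$ be the family of these sets.
It contains $[R]$ and all sets of size at most $d$.
The number of pairs $(i,A)$ is at most $(R+1)^{d+1}\le(2R)^{2d}\le N^4$.

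The variables are $\bot$, $\top$ and all pairs $(v,T)$ with $v\in X\cup Y$ and $T\in\mathcal F$.
The constraints and implications are as follows.
\begin{enumerate}
\item For each $x\in X$ there is a constraint with $u_0=\top$ and $u_1=\cdots=u_d=(x,[R])$.
For each $y\in Y$ there is one with $u_0=\bot$ and $u_1=\cdots=u_d=(y,[R])$.
\item For each $v\in X\cup Y$, each $i$ and each $d$-element set $A=\{\ell_1,\ldots,\ell_d\}\subseteq[i]$, there is a constraint with $u_0=(v,T(i,A))$ and $u_j=(v,T(i,A\setminus\{\ell_j\}))$.
\item For each edge $e=(x,y)$ and all $A,A'\subseteq[R]$ of size less than $d$ with $(A\times A')\cap\Pi_e=\varnothing$, there is an implication $(x,A)\to(y,A')$.
\end{enumerate}
The implications are acyclic, and the system has polynomial size.

Suppose that $\sigma$ satisfies all edges.
Set $z(\bot)=0$ and $z(\top)=1$.
For $x\in X$ let $z(x,T)=1$ iff $\sigma(x)\in T$, and for $y\in Y$ let $z(y,T)=1$ iff $\sigma(y)\notin T$.
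In a constraint of type~1, all variables have the same value.
In a constraint of type~2, $z(u_j)\ne z(u_0)$ holds only if $\ell_j=\sigma(v)$.
For an implication, $\sigma(x)\in A$ forces $\sigma(y)\notin A'$.
So $z$ is a strong solution.

Now let $z$ be a weak solution, and fix $v\in X\cup Y$.
For $i=0,\ldots,R$ we construct $A_i\subseteq[i]$ with
\[
|A_i|<d\qquad\text{and}\qquad z(v,T(i,A_i))=z(v,[R]).
\]
Take $A_0=\varnothing$.
Given $A_{i-1}$, let $A=A_{i-1}\cup\{i\}$, so that $T(i,A)=T(i-1,A_{i-1})$.
If $|A|<d$, take $A_i=A$.
Otherwise, the constraint of type~2 for $v$, $i$ and $A$ provides a label $\ell_j$ whose deletion preserves the value of $z$, and we take $A_i=A\setminus\{\ell_j\}$.

Put $L_v=A_R=T(R,A_R)$.
By the constraints of type~1, $z(x,L_x)=1$ for all $x\in X$ and $z(y,L_y)=0$ for all $y\in Y$.
So $(x,L_x)\to(y,L_y)$ is never an implication, and $L_x\times L_y$ meets $\Pi_e$ for every edge $e=(x,y)$.
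Labelling each $v$ uniformly and independently from $L_v$ satisfies each edge with probability at least $d^{-2}>(\log N)^{-2}$.
By Fact~\ref{fact:lc}, the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hubgraph}]
Take $d+1$ copies of the system that share the variable $\bot$ and are otherwise disjoint.
The variables become vertices and the implications become edges.
Add an edge from $\bot$ to every other variable.

For each constraint $(u_0;u_1,\ldots,u_d)$ in each copy, add $d(d+1)+1$ gadgets.
A gadget has new vertices $g$ and $a_j,b_j,c_j$ for $j\in[d]$, and the edges
\[
u_0\to g,\quad u_0\to b_j,\quad g\to a_j,\quad b_j\to a_j,\quad b_j\to c_j,\quad u_j\to c_j .
\]
The copies of $\top$, and all vertices $g$ and $a_j$, are called \emph{heavy}.

Let $W$ be the number of vertices so far.
Give each heavy vertex $v$ a set of $W$ new successors, its \emph{twins}.
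For each twin $v'$, add $(d+1)W$ new sinks with predecessors $v$ and $v'$.
The resulting graph $G$ is acyclic, has polynomial size, and has $\bot$ as its only source.

\smallskip
\noindent\textbf{A strong solution gives a narrow partition.}
Let $z$ be a strong solution.
The root block receives the variables of value $0$ from all copies.
For each copy, the variables of value $1$ form a child of the root, called the $1$-block of that copy.
For each gadget, create a child $B'$ of the block of $u_0$ and put $g$ into it.
Then treat each $j\in[d]$ as follows.
\begin{itemize}
\item If $z(u_j)=z(u_0)$, put $b_j$ and $c_j$ into $B'$, and put $a_j$ into a new child of $B'$.
\item Otherwise put $a_j$ into $B'$, put $b_j$ into the block of $u_0$, and put $c_j$ into the $1$-block of the copy.
\end{itemize}
Twins join the block of their heavy vertex, and the sinks attached to them become singleton children of that block.

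Every edge stays in a block or leads to a child.
The second case occurs at most once per gadget, so each block has at most two heavy vertices.
The width is therefore at most $W+2W$.

\smallskip
\noindent\textbf{A narrow partition gives a weak solution.}
Take a directed tree partition of width less than $(d+1)W$.
If a twin $v'$ were not in the block of its heavy vertex $v$, it would be in a child of that block.
All $(d+1)W$ common successors of $v$ and $v'$ would then lie in that child, which is impossible.
So each heavy vertex shares its block with its $W$ twins, and every block contains at most $d$ heavy vertices.

All vertices are reachable from $\bot$, so $\bot$ is in the root block.
Every variable is then in the root block or in one of its children.
Among the $d+1$ copies of $\top$, one lies in a child $B^*$ of the root.
For the variables of that copy, set $z(u)=1$ iff $u\in B^*$.
Then $z(\bot)=0$ and $z(\top)=1$.
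The implications hold, because the children of $B^*$ contain no variables.

Suppose that some constraint of this copy has $z(u_j)\ne z(u_0)$ for all $j\in[d]$.
Then no $u_j$ with $j\in[d]$ lies in the block $B$ of $u_0$.
The blocks of $u_0,\ldots,u_d$ together contain at most $d(d+1)$ heavy vertices.
So in one of the gadgets of this constraint, $g$ lies in a block $B'$ that contains none of $u_0,\ldots,u_d$.
This block is a child of $B$.

Fix $j\in[d]$.
The vertex $u_j$ is not in $B$ or $B'$.
It is not in a child of $B'$ either, since such blocks contain no variables.
As $b_j$ and $u_j$ have the common successor $c_j$, their blocks are equal or adjacent, and so $b_j\notin B'$.
Being a successor of $u_0$, the vertex $b_j$ also lies in no child of $B'$.
Hence its successor $a_j$ lies in no child of $B'$.
But $a_j$ is a successor of $g$, so $a_j\in B'$.

Thus $B'$ contains the $d+1$ heavy vertices $g,a_1,\ldots,a_d$, a contradiction.
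It follows that $z$ is a weak solution.
\end{proof}

\end{document}
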